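# What thickness buys: training-conditional coverage of approximate full-conformal prediction in an RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability-based approximations enlarge the full-conformal prediction-region, and their excess volume, or thickness, is usually counted as a loss. We show that in an RKHS this enlargement yields coverage conditionally on the training data. Let $\tau$ be the bound that stability in the RKHS norm gives on the effect of one observation on the scores. Raising the empirical quantile of the training scores by $c\tau$ gives asymptotic training-conditional coverage for every $c>1$, uniformly over distributions, bounded kernels, convex Lipschitz losses and regularization parameters. For $c<1$ the coverage can be arbitrarily close to zero. The guarantee applies to the thickest approximation of Razafindrakoto, Celisse and Lacaille. It can fail for their thinnest one, for the exact region, and for predictors that are stable only in supremum norm. Over all predictors that are stable in an RKHS, the worst-case error lies between $\exp(-O(\sqrt{\log n\log\log n}))$ and $O((\log n)^{-2/3})$. It therefore vanishes, but more slowly than every power of $n$.

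**Keywords:** RKHS, conformal prediction, training-conditional coverage, algorithmic stability, covariance operator

## 1. State of the art

Full-conformal prediction (Vovk et al., 2005) turns a predictor into a region that contains a new output with probability at least $1-\alpha$. It needs one fit per candidate output. Ndiaye (2022) and Lee and Zhang (2025) avoid this cost by fitting once and adding a margin derived from a stability bound. Razafindrakoto, Celisse and Lacaille (2026), hereafter RCL, develop this approach for regularized predictors in a reproducing kernel Hilbert space (RKHS). They call the excess volume of an approximation its *thickness*, and construct three increasingly thin approximations.

These coverage guarantees average over the training data. A user who holds one data set needs coverage conditionally on it. Split-conformal prediction has this property (Vovk, 2012), whereas full-conformal prediction in general does not (Bian and Barber, 2023).

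Stability can restore it. Liang and Barber (2025, Theorems 3.5 and 3.7) treat regions inflated by a margin $w$, and their error vanishes when the ratio of the stability parameter to $w$ tends to zero. Amann (2025) combines a fixed margin with vanishing instability, and removes the margin under a density assumption. Pournaderi and Xiang (2024) assume a finite-dimensional model and a bounded density. Concentration inequalities for stable algorithms (Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026; see Dewasurendra, 2026, for lower bounds) can be applied to a ramp function of width $w$, but they leave a term proportional to the same ratio. In the approximations above, however, the margin is a *constant multiple* of the stability bound, so this ratio does not tend to zero.

The present work asks whether the thickness already built into these regions is enough. Its main contribution is a positive answer in an RKHS, with the sharp constant in front of the margin and no assumption on the distribution or the regularization parameter. A second contribution is a lower bound showing that stability cannot give a polynomial rate in this regime.

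Section 2 defines the predictors and the regions. Section 3 states the guarantee, together with faster rates under spectral conditions. Section 4 shows that the guarantee fails with a smaller margin, with a weaker notion of stability, or with a polynomial rate. Section 5 discusses its scope.

## 2. Conformal prediction with a stable predictor

This section fixes the framework. Section 2.1 lists the assumptions, and Section 2.2 compares the regions to be studied.

### 2.1 Predictor and assumptions

Let $Z_i=(X_i,Y_i)$, $1\le i\le n+1$, be independent with common distribution $P$ on $\mathcal X\times\mathbb R$. Put $D=\{Z_1,\dots,Z_n\}$ and $D^y=D\cup\{(X_{n+1},y)\}$. Let $\mathcal H$ be a separable RKHS with kernel $\kappa_{\mathcal H}$, and write $K_x=\kappa_{\mathcal H}(x,\cdot)$.

A *learning rule* is a permutation-invariant map from finite data sets $D'$ to predictors $\hat f_{D'}\in\mathcal H$. It may depend on $n$. A non-conformity function $s$ defines the scores $S_{D'}(x,y)=s(y,\hat f_{D'}(x))$. All maps are assumed measurable, and all constants below are positive.

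**Assumption 1.** For every $x\in\mathcal X$,
$$\kappa_{\mathcal H}(x,x)\le\kappa^2. \tag{BdK}$$

**Assumption 2.** For every $y\in\mathbb R$,
$$u\mapsto s(y,u)\ \text{ is $\gamma$-Lipschitz.} \tag{LipS}$$

**Assumption 3.** For every finite data set $D'$ and every $(x,y)$,
$$\|\hat f_{D'\cup\{(x,y)\}}-\hat f_{D'}\|_{\mathcal H}\le\beta. \tag{StabH}$$

The last condition is a form of uniform argument stability (Liu et al., 2017). Under the three assumptions, adding one observation moves every score by at most
$$\tau:=\gamma\kappa\beta .$$

The main example is the predictor studied by RCL,
$$\hat f_{D'}=\operatorname*{argmin}_{f\in\mathcal H}\Big\{\frac1{n+1}\sum_{(x,y)\in D'}\ell(y,f(x))+\lambda\|f\|_{\mathcal H}^2\Big\}. \tag{1}$$
We keep the factor $1/(n+1)$ for data sets of every size, so (1) agrees with their definition on $D^y$. The following bound is classical (Bousquet and Elisseeff, 2002).

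**Lemma 1.** *Assume (BdK), and let $u\mapsto\ell(y,u)$ be convex and $\rho$-Lipschitz for every $y$. Then, for every $\lambda>0$, the rule (1) satisfies (StabH) with $\beta=\kappa\rho/(2\lambda(n+1))$.*

The proof is recalled in Appendix A.1.

### 2.2 The full-conformal region and its approximations

Fix $\alpha\in(0,1)$, and assume $n\ge2$ and $k:=\lfloor\alpha(n+1)\rfloor\ge1$. The full-conformal region $\widehat C(X_{n+1})$ contains $y$ when at least $k$ indices $i\le n$ satisfy
$$S_{D^y}(Z_i)\ge S_{D^y}(X_{n+1},y).$$

The general scheme of RCL replaces these $n+1$ scores by approximations $\widetilde S_i$ with errors at most $\hat\tau_i$. The upper region keeps $y$ when at least $k$ indices satisfy
$$\widetilde S_i+\hat\tau_i\ge\widetilde S_{n+1}-\hat\tau_{n+1}. \tag{2}$$
The lower region reverses the signs of both corrections.

Their first instance fixes $z\in\mathbb R$ and uses the scores $S_{D^z}$ with $\hat\tau_i=2\tau$. We denote the resulting regions by $\widetilde C^{\rm up}$ and $\widetilde C^{\rm lo}$. (RCL use diagonal Gram entries in place of $\kappa^2$, which makes no difference for translation-invariant kernels.) Their last instance uses influence functions. For a bounded kernel, the Logcosh loss and $\lambda n\ge1$, it has
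$$\hat\tau_i=O(\lambda^{-3}n^{-2}+\lambda^{-2}n^{-2}). \tag{3}$$

**Definition 2.** Let $\hat q$ be the $k$th largest of $S_D(Z_1),\dots,S_D(Z_n)$. The *region with margin* $w\in\mathbb R$ is
$$\widehat C^{\,w}(x):=\{y: S_D(x,y)\le\hat q+w\}.$$
The *training-conditional miscoverage* of a region $C$ is
$$\mathcal M(C):=\mathbb P[Y_{n+1}\notin C(X_{n+1})\mid D].$$

Since $|S_{D^y}-S_D|\le\tau$ everywhere and for every $y$,
$$\widetilde C^{\rm lo}\subseteq\widehat C^{-2\tau}\subseteq\widehat C\subseteq\widehat C^{\,2\tau}\subseteq\widetilde C^{\rm up}\subseteq\widehat C^{\,6\tau}. \tag{4}$$
Here $\widehat C^{\,2\tau}$ is the region of Lee and Zhang (2025) with the constant stability bound $\tau$.

## 3. Training-conditional coverage of thick regions

Section 3.1 compares the training scores with the scores of new observations, and deduces the coverage guarantee. Section 3.2 improves the rate using the covariance operator.

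### 3.1 A distribution-free guarantee

Consider the distribution functions
$$F(q):=\mathbb P[S_D(Z_{n+1})\le q\mid D],\qquad \widehat F(q):=\frac1n\sum_{i=1}^n\mathbf 1\{S_D(Z_i)\le q\}.$$
Their discrepancy after a horizontal shift $w\ge0$ is
$$\Delta_w:=\sup_{q\in\mathbb R}\max\big\{\widehat F(q)-F(q+w),\ F(q)-\widehat F(q+w)\big\}\in[0,1].$$
Such Lévy-type gauges are also used by Amann (2025).

**Theorem 3.** *Assume (BdK), (LipS) and (StabH). For every distribution $P$ and every $\eta\in(0,1]$,*
$$\mathbb E\,\Delta_{(1+\eta)\tau}\le\frac{250}{(\eta\log n)^{2/3}}.$$

The proof is given in Appendix A.3. Its idea is to condition on all observations but $m$, and to describe the predictor through a Gaussian channel adapted to the covariance operator. The description carries too little information to overfit those $m$ observations. What it omits is small at a new point. At a training point it is small as well, except for the contribution of that point itself, which is at most $\tau$.

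At a prescribed resolution of the channel, the information and the approximation error need not be small together. However, the kernel and the stability bound provide two operators of bounded trace, and this finite budget cannot be spent at all resolutions at once. Among roughly $\log n$ resolutions, one is therefore favourable.

Several ingredients have precedents. Rivasplata et al. (2018) perturb stable Hilbert-valued algorithms by Gaussian noise. The change of measure follows Xu and Raginsky (2017), conditioning on part of the sample appears in Negrea et al. (2019), and lossy descriptions appear in Sefidgaran et al. (2022). The new steps are the isolation of each point's own contribution and the selection of the resolution.

**Corollary 4.** *Under the assumptions of Theorem 3,*
$$\mathbb E\big[(\mathcal M(\widehat C^{(1+\eta)\tau})-\alpha)_+\big]\le\frac{250}{(\eta\log n)^{2/3}}.$$
*Moreover,*
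$$\mathbb E\big[(\mathcal M(\widetilde C^{\rm up})-\alpha)_+\big]\le\frac{250}{(\log n)^{2/3}},\qquad
\mathbb E\big[(\alpha-\mathcal M(\widetilde C^{\rm lo}))_+\big]\le\frac{400}{(\log n)^{2/3}}+\frac1n .$$

The proof is in Appendix A.4. By Markov's inequality, $\mathcal M(\widetilde C^{\rm up})\le\alpha+o(1)$ with probability $1-o(1)$. The same holds for the region of Lee and Zhang, and even for the margin $(1+(\log n)^{-1/2})\tau$. For the predictor (1), the distribution, the kernel, the loss and $\lambda$ may all vary arbitrarily with $n$.

### 3.2 Faster rates from the covariance operator

Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\kappa^{-2}\,\mathbb E[K_{X_1}\otimes K_{X_1}]$, completed by zeros if necessary. Their sum is at most one.

**Proposition 5.** *Under the assumptions of Theorem 3, there is a constant $C_\eta$, depending only on $\eta$, such that*
$$\mathbb E\,\Delta_{(1+\eta)\tau}\le C_\eta\min_{1\le d\le n}\Big\{(d\,\sigma_{d+1}\log^2n)^{1/3}+\sqrt{\frac{d\log n}{n}}\Big\}.$$

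The proof is in Appendix A.5. Up to logarithms, the rate is $n^{-(b-1)/(2b+1)}$ when $\sigma_j=O(j^{-b})$ with $b>1$, and $n^{-1/2}$ under stretched-exponential decay. For a flat spectrum it is at most $n^{-1/5}$ in every dimension. None of these bounds involves $\lambda$.

## 4. Limits of the guarantee

This section tests each feature of Corollary 4. Section 4.1 reduces the margin, Section 4.2 weakens the stability assumption, and Section 4.3 addresses the rate.

### 4.1 Thinner regions

Both results here use the predictor (1) with the loss $\log\cosh(y-u)$ and the Laplacian kernel $e^{-|x-x'|}$ on $\mathbb R$. The scores are $1$-Lipschitz, so $\tau=1/(2\lambda(n+1))$.

**Proposition 6.** *Let $s(y,u)=|y-u|$. For every $n$, $\lambda>0$, $w\in[0,\tau)$ and $\varepsilon>0$, there is a distribution $P$ for which $\mathcal M(\widehat C^{\,w})\ge1-\varepsilon$ almost surely.*

The proof is in Appendix B.1. Together with Corollary 4, it identifies $\tau$ as the critical margin. The next result shows that approximating the full-conformal region too well can destroy the guarantee.

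**Proposition 7.** *Let $0<\pi<\min(2\alpha,1)$, let $\lambda=\lambda_n>0$ be arbitrary, and let $s(y,u)=\operatorname{dist}(y-u,4\tau\mathbb Z)$. There are distributions $P_n$ such that*
$$\liminf_{n\to\infty}\mathbb P[\mathcal M(\widehat C)\ge\pi]\ge\tfrac12 .$$
*The same holds for every upper region (2) with all $\hat\tau_i\le\tau/6$. In particular, it holds for the influence-function region when $\lambda^2n\to\infty$.*

The proof, in Appendix B.2, realizes the modular-arithmetic idea of Bian and Barber (2023) with a convex kernel predictor. The score is periodic, but it satisfies (LipS), so Corollary 4 does apply to $\widetilde C^{\rm up}$ in this example.

### 4.2 Stability in supremum norm

The inclusions (4), and hence marginal coverage, only need a bound on the change of the predictor in supremum norm. Training-conditional coverage needs more.

**Proposition 8.** *Let $s(y,u)=|y-u|$, and fix $\alpha\in(0,1)$ and $w\ge1$. For all large $n$ there are a distribution and a learning rule such that adding one observation changes the predictor by at most $1$ in supremum norm, and*
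$$\mathbb P\Big[\mathcal M(\widehat C^{\,w})\ge\alpha+\frac{\min(\alpha,1-\alpha)}{250\,w}\Big]\ge0.9 .$$

The proof is in Appendix C.2. Thus no constant multiple of the supremum-norm bound is a sufficient margin.

### 4.3 No polynomial rate

Proposition 5 might suggest that the slow rate of Theorem 3 is an artefact of its proof. The next theorem rules out every polynomial rate, even for a margin much larger than $\tau$.

**Theorem 9.** *Let $s(y,u)=|y-u|$ and fix $\alpha\in(0,1)$. For all large $n$ there are a kernel with unit diagonal, a learning rule satisfying (StabH) with $\beta=1$, and a distribution, such that for $w=\log n$,*
$$\mathbb P\Big[\mathcal M(\widehat C^{\,w})\ge\alpha+e^{-8\sqrt{\log n\log\log n}}\Big]\longrightarrow1 .$$
*Since $\tau=1$, the same conclusion holds for $\widetilde C^{\rm up}$ by (4).*

The proof is in Appendix C.3. The rule overfits one sign in each of many small cells. Stability forces it to change these signs gradually, and the cells in transition would normally restore coverage. They are hidden by selections made over groups of cells. The transitions of these selections are hidden by selections over larger groups, and so on. At the top only one selection remains, and it is rarely in transition.

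## 5. Practical considerations

The bound of Theorem 3 is uniform, but it is numerically uninformative at realistic sample sizes. Its role is to identify the margin at which training-conditional coverage becomes automatic. Theorem 9 shows that a polynomial rate needs further information, such as the spectrum used in Proposition 5. For margins between $\tau$ and $2\tau$, we obtain only approximate marginal coverage, since (4) no longer applies.

Three questions remain open. The rates in Theorems 3 and 9 do not match. The rule in Theorem 9 is not of the form (1), so a uniform polynomial rate for convex kernel predictors is not excluded. Finally, we do not know whether Proposition 7 has an analogue for the score $|y-u|$.

## Appendix A. Concerning the upper bounds

### A.1 Proof of Lemma 1

Let $f$ and $f'$ be the minimizers before and after adding $(x,y)$. By strong convexity, each objective increases by at least $\lambda\|f-f'\|_{\mathcal H}^2$ when its minimizer is replaced by the other one. Adding these two inequalities gives
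$$2\lambda\|f-f'\|_{\mathcal H}^2\le\frac{\ell(y,f(x))-\ell(y,f'(x))}{n+1}\le\frac{\rho\kappa\,\|f-f'\|_{\mathcal H}}{n+1}.\qquad\blacksquare$$

### A.2 Preliminary properties

Put $\phi(x)=K_x/\kappa$ and $u_D=\hat f_D/\beta$, and measure scores in units of $\tau$ in this subsection. Then
$$S_D(x,y)=\bar s(y,\langle u_D,\phi(x)\rangle),$$
where $\bar s$ is $1$-Lipschitz in its second argument. Moreover $\|\phi(x)\|\le1$ and $\|u_D-u_{D^{-i}}\|\le1$, where $D^{-i}$ is $D$ without $Z_i$. The vector $u_D$ is bounded, because $\|u_D-u_\emptyset\|\le n$.

Let $(e_j)$ be orthonormal eigenvectors for the positive $\sigma_j$. Almost surely $\phi(X_1)$ lies in their closed span. We may therefore project all predictors onto this span, which preserves stability. Writing $g_j=\langle g,e_j\rangle$, we have
$$\mathbb E\langle g,\phi(X_1)\rangle^2=\sum_j\sigma_jg_j^2\quad\text{for every fixed }g. \tag{5}$$

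Define
$$a_j:=\mathbb E(u_D-u_{D^{-i}})_j^2,\qquad\mu_j:=\sigma_ja_j,\qquad R(t):=\frac12\sum_j\log\Big(1+\frac{\mu_j}{t^2}\Big)\quad(t>0).$$
By symmetry, $a_j$ does not depend on $i$. Stability gives $\sum_ja_j\le1$, so the Cauchy–Schwarz inequality yields
$$\sum_j\sqrt{\mu_j}\le1. \tag{6}$$

We use three standard inequalities. The first two can be found in Boucheron et al. (2013).

- *Efron–Stein.* If $V$ is a square-integrable function of independent variables, and $V_i$ is a function of all of them but the $i$th, then $\operatorname{Var}V\le\sum_i\mathbb E(V-V_i)^2$.
- *Donsker–Varadhan.* For bounded $g$, $\mathbb E_{\mathbb P}\,g\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\,e^g$.
- *Dvoretzky–Kiefer–Wolfowitz* (Massart, 1990). The uniform distance between a distribution function and its empirical version from $m$ independent draws exceeds $x$ with probability at most $2e^{-2mx^2}$.

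**Lemma 10.** *For all $t>0$, $\eta>0$ and integers $1\le m\le n$,*
$$\mathbb E\,\Delta_{1+\eta}\le\sqrt{\frac{R(t)+2}{m}}+\frac{40\,mt^2R(t)}{\eta^2}.$$

**Proof.** *Reduction to a block.* For $B\subseteq\{1,\dots,n\}$, let $\widehat F_B$ be the empirical distribution function of $(S_D(Z_i))_{i\in B}$. Then $\widehat F$ is the average of $\widehat F_B$ over all sets of size $m$, and $\Delta_{1+\eta}$ is convex in $\widehat F$. By symmetry, it suffices to prove the bound with $\widehat F$ replaced by $\widehat F_B$ for $B=\{1,\dots,m\}$.

Set
$$\bar u=\mathbb E[u_D\mid Z_{m+1},\dots,Z_n],\qquad v=u_D-\bar u,\qquad v^i=u_{D^{-i}}-\bar u\quad(i\in B).$$
Apply the Efron–Stein inequality conditionally on $Z_{m+1},\dots,Z_n$, and then the triangle inequality in $L^2$. This gives
$$\mathbb E\,v_j^2\le ma_j,\qquad\mathbb E(v_j^i)^2\le(\sqrt m+1)^2a_j\le4ma_j. \tag{7}$$

*A noisy description of the predictor.* Let $(\xi_j)$ be independent standard Gaussian variables, independent of all observations. Define
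$$\nu_j^2=\frac{mt^2}{\sigma_j},\qquad b_j=\frac{ma_j}{ma_j+\nu_j^2}=\frac{\mu_j}{\mu_j+t^2},\qquad W_j=v_j+\nu_j\xi_j,$$
and
$$\tilde u=\bar u+\sum_jb_jW_je_j .$$
Let $\mathbb P$ be the law of $(D,W)$. Let $\mathbb Q$ be the law under which $D\sim P^n$ and the $W_j\sim\mathcal N(0,ma_j+\nu_j^2)$ are independent of each other and of $D$. The series defining $\tilde u$ converges almost surely under both laws, since $\sum_jb_j^2(ma_j+\nu_j^2)\le m$.

Given $D$, both laws are products of Gaussian laws. By (7),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\sum_j\Big[\log\Big(1+\frac{ma_j}{\nu_j^2}\Big)+\frac{\nu_j^2+\mathbb E v_j^2}{\nu_j^2+ma_j}-1\Big]\le R(t).$$

Let $G$ be the distribution function of the score $\bar s(y,\langle\tilde u,\phi(x)\rangle)$ under $(x,y)\sim P$. Let $\widehat G_B$ be its empirical version on $(Z_i)_{i\in B}$, and put $V=\|G-\widehat G_B\|_\infty$.

Under $\mathbb Q$, the vector $\tilde u$ is independent of $(Z_i)_{i\in B}$. Hence $\mathbb Q(mV^2>x)\le2e^{-2x}$, and
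$$\mathbb E_{\mathbb Q}\,e^{mV^2}\le1+\int_0^\infty2e^{-x}\,dx=3 .$$
The Donsker–Varadhan inequality gives $m\,\mathbb EV^2\le R(t)+\log3$, so
$$\mathbb EV\le\sqrt{(R(t)+2)/m}. \tag{8}$$

*The error at a new point.* Put $\Pi=\sum_j(1-b_j)\,e_j\otimes e_j$ and $\Xi=\sum_jb_j\nu_j\xi_je_j$. Then $\|\Pi\|_{\rm op}\le1$ and $u_D-\tilde u=\Pi v-\Xi$. Let
$$E_0=\langle\Pi v-\Xi,\phi(X_{n+1})\rangle .$$
By (5), (7) and the identity $\mu_j(1-b_j)=t^2b_j$,
$$\mathbb EE_0^2\le\sum_j\big[m\mu_j(1-b_j)^2+mt^2b_j^2\big]=mt^2\sum_jb_j\le2mt^2R(t).$$
The last step uses $x/(1+x)\le\log(1+x)$.

*The error at a training point.* For $i\in B$,
$$\langle u_D-\tilde u,\phi(X_i)\rangle=\langle\Pi(u_D-u_{D^{-i}}),\phi(X_i)\rangle+E_i,\qquad E_i:=\langle\Pi v^i-\Xi,\phi(X_i)\rangle .$$
The first term has absolute value at most $1$. The pair $(v^i,\Xi)$ is independent of $Z_i$, so the preceding calculation and (7) give $\mathbb EE_i^2\le8mt^2R(t)$.

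*Conclusion.* Put
$$p_0=\mathbb P[\,|E_0|>\eta/2\mid D,W],\qquad p_B=\frac1m\sum_{i\in B}\mathbf 1\{|E_i|>\eta/2\}.$$
Markov's inequality gives $\mathbb E[p_0+p_B]\le40mt^2R(t)/\eta^2$. Since $\bar s$ is $1$-Lipschitz, for every $q$,
$$\widehat F_B(q)\le\widehat G_B(q+1+\tfrac\eta2)+p_B\le G(q+1+\tfrac\eta2)+V+p_B\le F(q+1+\eta)+V+p_B+p_0,$$
$$F(q)\le G(q+\tfrac\eta2)+p_0\le\widehat G_B(q+\tfrac\eta2)+V+p_0\le\widehat F_B(q+1+\eta)+V+p_B+p_0.$$
Taking the supremum over $q$, then expectations, and using (8) proves the lemma. $\blacksquare$

**Lemma 11.** *If $t>0$ and $\bar R\ge R(t)+2$, then*
$$\mathbb E\,\Delta_{1+\eta}\le61\,(t\bar R/\eta)^{2/3}+\sqrt{\bar R/n}.$$

**Proof.** Let $x=(t\bar R/\eta)^{2/3}$. We may assume $x<1$. Take $m=\min(n,\lceil\bar R/x^2\rceil)$. Since $\bar R/x^2\ge2$, we have $m\le\frac32\bar R/x^2$. The first term in Lemma 10 is at most $x+\sqrt{\bar R/n}$. The second is at most $60(t\bar R/\eta)^2/x^2=60x$. $\blacksquare$

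### A.3 Proof of Theorem 3

For $\mu\ge0$, integration by parts gives $\int_0^\infty\log(1+\mu/t^2)\,dt=\pi\sqrt\mu$. By (6),
$$\int_{n^{-1/2}}^1(R(t)+2)\,dt\le\frac\pi2+2<4 .$$
Since $\int_{n^{-1/2}}^1dt/t=\frac12\log n$, some $t\in[n^{-1/2},1]$ satisfies $t(R(t)+2)\le8/\log n$. Apply Lemma 11 with this $t$ and $\bar R=R(t)+2$. The first term is at most $244(\eta\log n)^{-2/3}$. The second is at most
$$\sqrt8\,n^{-1/4}(\log n)^{-1/2}\le3(\log n)^{-2/3}.$$
As $\eta\le1$, the theorem follows. $\blacksquare$

### A.4 Proof of Corollary 4

At most $k-1\le\alpha n$ training scores exceed $\hat q$. Therefore
$$\mathcal M(\widehat C^{\,w})=1-F(\hat q+w)\le1-\widehat F(\hat q)+\Delta_w\le\alpha+\Delta_w .$$
This proves the first claim. The second follows from (4) with $\eta=1$.

At least $k\ge\alpha n-1$ training scores are greater than or equal to $\hat q$. By (4),
$$\mathcal M(\widetilde C^{\rm lo})\ge1-F(\hat q-2\tau)\ge1-\widehat F(\hat q-\tau/2)-\Delta_{3\tau/2}\ge\alpha-\frac1n-\Delta_{3\tau/2}.$$
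Theorem 3 with $\eta=1/2$ concludes, since $250\cdot2^{2/3}<400$. $\blacksquare$

### A.5 Proof of Proposition 5

Take $t^2=(\sigma_{d+1}+n^{-2})/d$, so that $t^2\ge n^{-3}$. Since $\mu_j\le1$ and $\sum_{j>d}\mu_j\le\sigma_{d+1}$,
$$R(t)\le\frac d2\log(1+n^3)+\frac d2 .$$
Lemma 11 thus applies with $\bar R=Cd\log n$ for an absolute constant $C$. It gives the stated bound, with an additional term of order $(d\log^2n/n^2)^{1/3}\le(d\log n/n)^{2/3}$. This is at most $\sqrt{d\log n/n}$ when $d\log n\le n$, and otherwise the claim is trivial. $\blacksquare$

## Appendix B. Concerning thinner regions

In the setting of Section 4.1, the first-order condition for (1) is
$$\hat f_{D'}=\tau\sum_{(x,y)\in D'}\tanh\big(y-\hat f_{D'}(x)\big)K_x . \tag{9}$$
In particular, $\|\hat f_{D'}\|_\infty\le\tau\operatorname{Card}(D')$.

### B.1 Proof of Proposition 6

Choose $y_0>n\tau$ so large that $\delta:=\tau\tanh(y_0-n\tau)-w$ is positive. Let $Y=y_0$, and let $X$ be uniform on $[0,\Lambda]$. For $D'=D$, every coefficient in (9) lies in $[w+\delta,\tau]$. The kernel is positive, so $\hat f_D(X_i)\ge w+\delta$ for all $i\le n$. Hence $\hat q+w\le y_0-\delta$.

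Coverage therefore requires $\hat f_D(X_{n+1})\ge\delta$. Since $\hat f_D\ge0$ and $\int_{\mathbb R}\hat f_D\le2n\tau$, this has conditional probability at most $2n\tau/(\Lambda\delta)$. It remains to take $\Lambda$ large. $\blacksquare$

### B.2 Proof of Proposition 7

Let $\chi$ be a uniform sign, and let $\zeta$ be an independent Bernoulli variable with mean $\pi$. Put
$$X=0,\qquad Y=\tau(4J\chi+n-\zeta\chi),$$
where $J$ is a large integer. Let $\hat f$ be fitted on $Z_1,\dots,Z_{n+1}$. By (9), each residual has the sign $\chi_i$ and absolute value at least $\tau(4J-2n-2)$. We can thus choose $J$, depending on $n$ and $\tau$, so that always
$$\Big|\hat f(0)-\tau\sum_{i\le n+1}\chi_i\Big|\le\tau/10 .$$

The event $\sum_{i\le n}\chi_i\equiv n\pmod4$ depends only on $D$ and has probability $1/2$. On this event, the $i$th residual is within $\tau/10$ of $-\tau(\zeta_i\chi_i+\chi_{n+1})$ modulo $4\tau$. The $i$th score is therefore at least $1.9\tau$ if $(\zeta_i,\chi_i)=(1,\chi_{n+1})$, and at most $1.1\tau$ otherwise.

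Since $\pi/2<\alpha$, with probability tending to one each of the types $(1,1)$ and $(1,-1)$ occurs fewer than $k$ times in $D$. When both events hold, every test point with $\zeta_{n+1}=1$ is excluded. Thus $\mathcal M(\widehat C)\ge\pi$.

If all $\hat\tau_i\le\tau/6$, then (2) forces the exact $i$th score to be at least the exact test score minus $2\tau/3$. As $2/3<0.8$, the same test points are excluded from the upper region. Finally, (3) is $o(\tau)$ when $\lambda^2n\to\infty$. $\blacksquare$

## Appendix C. Concerning the lower bounds for stable rules

### C.1 Preliminary properties

Both constructions use the exponential mechanism (McSherry and Talwar, 2007) in its Gumbel form. They also use the lead of the winning candidate as a distance to instability, an idea from Dwork and Lei (2009).

Let $J$ be a finite non-empty set, let $\theta>0$, and let $(\Gamma_U)_{U\subseteq J}$ be independent standard Gumbel variables. For $x\in\mathbb R^J$ and $U\subseteq J$, put
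$$\Psi_x(U)=\sum_{c\in U}x_c+\theta\,\Gamma_U .$$
Let $U(x)$ be the maximizer, with ties broken by a fixed rule. Let $\delta(x)\ge0$ be the difference between the two largest values of $\Psi_x$.

**Lemma 12.**

1. *For fixed $x$, the events $\{c\in U(x)\}$ are independent, with probabilities $1/(1+e^{-x_c/\theta})$.*
2. *For fixed $x$ and $r>0$, $\mathbb P[\delta(x)<r]\le r/\theta$.*
3. *For every value of $\Gamma$, if $\|x-x'\|_1\le1$ then $|\delta(x)-\delta(x')|\le1$. If in addition $U(x)\ne U(x')$, then $\delta(x)+\delta(x')\le1$.*

**Proof.** The variables $e^{-\Psi_x(U)/\theta}$ are independent and exponential, with rates $\prod_{c\in U}e^{x_c/\theta}$. Normalize these rates to a probability vector $(\pi_U)$, which is the product law in the first claim. The set $U$ wins by at least $r\geq0$ with probability
$$\frac{\pi_Ue^{-r/\theta}}{\pi_Ue^{-r/\theta}+1-\pi_U}\ge\pi_Ue^{-r/\theta}.$$
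Taking $r=0$ gives the first claim. Summing over $U$ gives the second.

For the third, each difference $\Psi_x(U)-\Psi_x(U')$ changes by at most $1$ when $x$ becomes $x'$. The same is then true of
$$\delta(x)=\max_U\min_{U'\ne U}\{\Psi_x(U)-\Psi_x(U')\}.$$
If the winner changes, the difference between the old and new winners goes from at least $\delta(x)$ to at most $-\delta(x')$. $\blacksquare$

The two constructions also share their output distribution. Let $p=\min(\alpha,1-\alpha)$, $H\ge w>0$ and $0<\varepsilon\le p/2$. Let $X$ be uniform on a finite set $\mathcal X$. Independently of $X$, let
$$Y=\begin{cases}-3H&\text{with probability }p,\\ 6H&\text{with probability }\alpha-p/2+\varepsilon,\\ 0&\text{otherwise.}\end{cases} \tag{10}$$
Write $I=\{i\le n:Y_i=-3H\}$, and use the score $|y-u|$.

**Lemma 13.** *Suppose $\varepsilon\sqrt n\to\infty$. Outside an event of probability $o(1)$, the following two conditions imply $\mathcal M(\widehat C^{\,w})\ge\alpha+\varepsilon$:*

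1. *$w\le|\hat f_D|\le H$ on $\mathcal X$, and $\hat f_D>0$ on exactly half of $\mathcal X$;*
2. *$\sum_{i\in I}\operatorname{sgn}\hat f_D(X_i)\le-3n\varepsilon$.*

**Proof.** Call $(x,y)$ *high* if $y=6H$, or if $y=-3H$ and $\hat f_D(x)>0$. By the first condition, high points have total probability $\alpha+\varepsilon$ and scores at least $3H+w$. The other points in the support have scores at most $3H-w$.

The number of high training points is
$$\#\{i\le n:Y_i=6H\}+\frac{|I|}2+\frac12\sum_{i\in I}\operatorname{sgn}\hat f_D(X_i).$$
The first two terms sum to $n(\alpha+\varepsilon)+O_{\mathbb P}(\sqrt n)$. Under the second condition, the total is less than $k$ outside an event of probability $o(1)$. Then $\hat q+w\le3H$, and every high point is excluded. $\blacksquare$

In the proofs below, probabilities include the Gumbel variables, which are independent of the data. Stability holds for every value of these variables. By Fubini's theorem, they can be fixed at the end without lowering the probability of the conclusion, which gives a deterministic rule.

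### C.2 Proof of Proposition 8

Take $\mathcal X=\{1,\dots,n\}\times\{-1,1\}$, with elements $(c,a)$. Use (10) with $H=w$ and $\varepsilon=p/(250w)$. For any data set, let $G_c$ be the sum of the signs $a$ over its observations with first coordinate $c$ and output $-3H$.

Apply Lemma 12 with $x=(G_c)_c$ and $\theta=20w$. Put $g_c=1$ if $c\in U(x)$ and $g_c=-1$ otherwise, and define
$$\hat f_D(c,a)=-a\,g_c\min(\delta(x),w).$$
By part 3 of Lemma 12, adding one observation changes this function by at most $1$ in supremum norm. By part 2, the first condition of Lemma 13 holds with probability at least $0.95$. In that case, the sum in its second condition is $-\sum_cg_cG_c$.

Given $D$, the $g_c$ are independent, and
$$\mathbb E[g_cG_c\mid D]=G_c\tanh\frac{G_c}{40w}\ge\mathbf 1\{G_c\ne0\}\tanh\frac1{40w}.$$
The number of values $c$ taken by exactly one observation of $I$ has mean $np(1-p/n)^{n-1}$, and variance $O(n)$ by the Efron–Stein inequality. Each such $c$ has $G_c\ne0$. The conditional variance of $\sum_cg_cG_c$ is at most $\sum_cG_c^2$, whose mean is $np$. Hence
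$$\sum_cg_cG_c\ge npe^{-p}\tanh\frac1{40w}-o_{\mathbb P}(n).$$
Since $p\le1/2$ and $w\ge1$, the leading term is at least $np/(70w)>3n\varepsilon$. Lemma 13 concludes. $\blacksquare$

### C.3 Proof of Theorem 9

*Parameters.* Let $h=\sqrt{\log n\log\log n}$, and put
$$A=\lceil e^h\rceil,\qquad L=\Big\lfloor\frac{\log n}{\log A}\Big\rfloor-6,\qquad N=A^L,\qquad\varepsilon=A^{-7}.$$
For large $n$,
$$1\le L\le\frac{\log n}{h},\qquad A^6\le\frac nN\le A^7,\qquad\varepsilon\ge e^{-8h}.$$
In particular, $\varepsilon\sqrt n\to\infty$. Define
$$r_L=2w(L+1)\sqrt A,\qquad r_{l-1}=r_l\log^2n\quad(1\le l\le L).$$
Since $(\log n)^{2L}\le e^{2h}\le A^2$, we have $r_0\le A^{5/2+o(1)}$.

*Distribution and kernel.* Consider the complete $A$-ary tree with $N$ leaves. The leaves have height $0$ and the root has height $L$. For a leaf $c$, let $[c]$ be the set of the $L$ non-root nodes on the path from $c$ to the root, including $c$.

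Let $\mathcal X$ consist of the triples $(c,a,b)$, where $c$ is a leaf and $a,b\in\{-1,1\}$. Use (10) with $H=(2L+1)w$. Take an orthonormal family made of vectors $e'_c$ indexed by leaves and vectors $e_v$ indexed by non-root nodes. The kernel is the inner product of the unit vectors
$$\phi(c,a,b)=\frac1{\sqrt{L+1}}\Big(a\,e'_c+b\sum_{v\in[c]}e_v\Big).$$
A function $\langle\omega,\phi(\cdot)\rangle$ has RKHS norm at most $\|\omega\|$.

*Learning rule.* For a leaf $c$, let $G_c$ be the sum of the signs $a$ over the observations in that leaf with output $-3H$. Put $\delta_c=|G_c|$, and let $g_c$ be $G_c/r_L$ clipped to $[-1,1]$.

Now proceed upwards. At a node $v$ of height $l\ge1$, apply Lemma 12 with fresh Gumbel variables and
$$x=(\delta_{v'}-2r_{l-1})_{v'\text{ child of }v},\qquad\theta=\frac{r_{l-1}}{2\log n}.$$
Denote the resulting set and gap by $U_v$ and $\delta_v$. A child $v'$ is *selected* if $v'\in U_v$, and *rejected* otherwise. Set
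$$o_{v'}=\min(\delta_v/r_L,1)\,\mathbf 1\{v'\notin U_v\},$$
and define
$$\hat f_D(c,a,b)=w\Big(-a\,g_c+2b\sum_{v\in[c]}o_v\Big).$$
Then $|\hat f_D|\le H$.

*Stability.* Adding an observation changes at most one $G_c$, by at most $1$. By part 3 of Lemma 12 and induction on the height, each $\delta_v$ on the path from that leaf to the root changes by at most $1$. At nodes off this path, $U_v$ and $\delta_v$ do not change.

The same part of Lemma 12 shows that each of the $LA$ numbers $o_{v'}$ attached to children of nodes on the path changes by at most $1/r_L$. Indeed, either $U_v$ is unchanged, or both values of $\delta_v$ are at most $1$. One $g_c$ also changes by at most $1/r_L$. The change of the predictor in RKHS norm is thus at most
$$\frac{w\sqrt{(L+1)(1+4LA)}}{r_L}\le1 .$$

*Typical selections.* For large $n$, every node $v$ of height $l$ satisfies
$$\mathbb P[\delta_v<3r_l]\le6/\log n. \tag{11}$$
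For $l\ge1$, this is part 2 of Lemma 12, applied conditionally on the data and on the Gumbel variables at smaller heights. For a leaf, $G_c$ is a sum of $n$ independent centred variables whose second and third absolute moments equal $p/N$. The Berry–Esseen theorem gives
$$\mathbb P[|G_c|<3r_0]=O\Big(\frac{r_0}{\sqrt{np/N}}\Big)\le A^{-1/2+o(1)},$$
which implies (11).

Next, consider a non-root node $v$ of height $l$, and condition on the data and on the Gumbel variables at heights at most $l$. By part 1 of Lemma 12, if $\delta_v<r_l$ then $v$ is selected with probability at most $n^{-2}$. If $\delta_v\ge3r_l$, then it is rejected with probability at most $n^{-2}$.

Let $\mathcal E$ be the event that $\delta_v\ge r_{\operatorname{height}(v)}$ for the root and for every selected node. The tree has at most $n$ nodes, so
$$\mathbb P[\mathcal E]\ge1-6/\log n-1/n .$$
Call a leaf $c$ *open* if all nodes of $[c]$ are selected, and *closed* otherwise. A given leaf is closed with probability at most $L(6/\log n+n^{-2})=o(1)$. By Markov's inequality, at least $N/2$ leaves are open with probability tending to one.

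*Miscoverage.* Assume $\mathcal E$ holds. If $c$ is open, then $o_v=0$ for all $v\in[c]$, and $|G_c|\ge r_0\ge r_L$. Hence
$$\hat f_D(c,a,b)=-w\,a\operatorname{sgn}G_c .$$
If $c$ is closed, let $v$ be the highest rejected node of $[c]$. Its parent is the root or is selected, so $o_v=1$. Hence
$$b\,\hat f_D(c,a,b)\ge w .$$
In both cases $|\hat f_D|\ge w$, and $\hat f_D$ is positive at exactly two of the four points of the leaf. The first condition of Lemma 13 is satisfied.

Writing $X_i=(c_i,a_i,b_i)$, we also have on $\mathcal E$
$$\sum_{i\in I}\operatorname{sgn}\hat f_D(X_i)=-\sum_{c\text{ open}}|G_c|+\sum_{i\in I:\ c_i\text{ closed}}b_i .$$
The rule does not use the signs $b_i$. They are therefore independent of the index set of the last sum, and that sum is $O_{\mathbb P}(\sqrt n)$. With probability tending to one,
$$\sum_{c\text{ open}}|G_c|\ge Nr_0/2\ge n\varepsilon r_0/2 .$$
Since $r_0\to\infty$ and $\varepsilon\sqrt n\to\infty$, the second condition of Lemma 13 holds with probability tending to one. Thus $\mathcal M(\widehat C^{\,w})\ge\alpha+\varepsilon\ge\alpha+e^{-8h}$ with probability tending to one. $\blacksquare$
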